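# Inverse Reinforcement Learning under Overparameterization: A Short Convergence Proof and the Sharp Width Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Zeng, Li, Garcia and Hong (2025) state a convergence theorem for single-loop maximum likelihood inverse reinforcement learning (IRL) with two-layer networks. It consists of a gradient bound and a policy bound. We give a short proof that uses no analysis of temporal difference learning and none of the theorem's three assumptions. The gradient bound follows in full, with a better rate. So does the policy bound for the projected target used in the original proof. For the exact soft-optimal policy, which is the target in the printed statement, we prove the policy bound when the width is at least an explicit power of the number of iterations. A matching lower bound shows that this condition cannot be weakened. In particular, the printed policy bound is false without it.

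## 1 Introduction

Maximum likelihood IRL (ML-IRL) looks for a reward whose entropy-regularized optimal policy best explains a set of demonstrations. Zeng et al. (2022) solve this bi-level problem by alternating a policy step with a reward step. Zhang et al. (2025) represent the reward and the soft Q-function by ReLU networks of width $m$, and reduce the policy step to one temporal difference (TD) update. Their main result, Theorem 2, asserts that after $K$ iterations both the policy error and the squared likelihood gradient are small on average. The stated rate is $K^{-1/8}$, up to terms that vanish with the width.

Their argument uses thirteen lemmas. It imports the neural soft Q-learning theory of Cai et al. (2023), a perturbation bound for visitation measures, and an ascent argument for an approximately smooth objective. We show that none of these three ingredients is needed.

### 1.1 Challenges

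The apparent difficulty is that the Q-network must follow a target that moves with the reward. However, both networks carry the output factor $1/m$, so both start near zero and change slowly. This raises three questions:

*(i) Do the stated bounds already follow from the scale of the networks?*

*(ii) For which widths and iteration counts are they true?*

*(iii) What do they imply about the optimality of the learned reward?*

### 1.2 Contributions

- We prove the gradient bound for all $K$ and $m$, with the improved rate $\mathcal O(1/m)$. For the projected target we prove the policy bound for all $K$ and $m$, with the improved rate $\mathcal O(m^{-1/2})$. Both estimates hold at every iteration of every run.

- For the exact target we bound the policy error by $\mathcal O(m^{-1/2}+\alpha K/m)$, where $\alpha$ is the reward stepsize. The proof compares both policies with the uniform policy. It gives the printed rate for sufficiently wide networks.

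- We do not prove the printed policy bound for the remaining widths, because it fails there. One explicit instance shows that the term $\alpha K/m$ is sharp.

- We prove near-optimality within a ball around the initialization, and show that it does not extend to the whole parameter space.

## 2 Related Work

### 2.1 Single-loop IRL Algorithms

Zeng et al. (2022) obtain an $\mathcal O(K^{-1/2})$ rate for smooth rewards with exact policy evaluation. Renard et al. (2024) analyze a model-free method for linear rewards in finite MDPs. The closest work is Zhang et al. (2025), whose algorithms we study unchanged. We know of no other proof or correction of their theorem.

### 2.2 Convergence Analysis of IRL Algorithms

The Lipschitz dependence of the soft-optimal policy on the reward is standard and is used by Zeng et al. (2022). The elementary estimates in our Lemmas 1 and 2 also appear, in essence, in Lemmas 5, 10 and 13 of Zhang et al. (2025). We reprove them. What is new here is that these estimates and a bound on the initial network suffice, and that the resulting bound is sharp.

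### 2.3 Neural Network Analysis

Cai et al. (2023) use the output factor $m^{-1/2}$. Zhang et al. use $1/m$, and point out the change of parameterization after their Lemma 12. Chizat et al. (2019) and Golikov (2020) study how such choices affect training. Yang and Hu (2021) call a parameterization *trivial* if the network function does not move in the infinite-width limit. Our upper bound is a quantitative instance of this known phenomenon. Lemma 3 is a routine use of the contraction principle of Ledoux and Talagrand (1991), for which we include the textbook argument (Shalev-Shwartz and Ben-David, 2014, Lemma 26.9).

## 3 Preliminaries

Consider a Markov decision process (MDP) with state space $\mathcal S$, finite action space $\mathcal A$, transition kernel $P$, initial law $\mu_0$ and discount $\gamma\in(0,1)$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the supremum norm on $\mathcal S\times\mathcal A$. The uniform policy is denoted by $u$, and
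$$\Delta(\pi,\pi'):=\|\log\pi-\log\pi'\|_\infty .$$

### 3.1 Entropy-Regularized Reinforcement Learning

For a bounded function $Q$, set
$$V_Q(s):=\log\sum_{a}e^{Q(s,a)},\qquad \pi[Q](a\mid s):=e^{Q(s,a)-V_Q(s)}.$$
The soft-optimal policy of a bounded reward $r$ is $\pi[Q^r]$, where $Q^r$ is the unique bounded solution of the soft Bellman equation (Haarnoja et al., 2017):
$$Q^r(s,a)=r(s,a)+\gamma\,\mathbb E_{s'\sim P(\cdot\mid s,a)}V_{Q^r}(s').\tag{1}$$

### 3.2 Problem Formulation: ML-IRL

Let $\pi_\theta$ be the soft-optimal policy of the reward with parameter $\theta$. Given a finite set $\mathcal D$ of expert trajectories, ML-IRL maximizes
$$\widehat{\mathcal L}(\theta):=\mathbb E_{\tau\sim\mathcal D}\sum_{t\ge0}\gamma^t\log\pi_\theta(a_t\mid s_t).\tag{2}$$

## 4 The Algorithms

### 4.1 Neural Network Parameterization

An injective map $\psi$ identifies each pair $(s,a)$ with a unit vector $x\in\mathbb R^d$, where $d>2$. For $w=(w^1,\dots,w^m)\in\mathbb R^{md}$, define the network and its parameter gradient by
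$$f_w(x):=\frac1m\sum_{j=1}^m b^j[\langle w^j,x\rangle]_+,\qquad \nabla f_w(x):=\Big(\frac{b^j}{m}\mathbf 1\{\langle w^j,x\rangle>0\}\,x\Big)_{j=1}^m,\tag{3}$$
where $[y]_+=\max\{y,0\}$. The reward is $f_\theta$ and the Q-network is $f_W$.

The signs $b^j$ are uniform on $\{\pm1\}$ and are never trained. The initial weights $\theta_0^j$ and $W_0^j$ have law $N(0,I_d/d)$. All these variables are independent. The Q-network is confined to the ball $S_B:=\{W:\|W-W_0\|\le B\}$.

### 4.2 Nested and Single-Loop ML-IRL

A TD step with a sample $(x,s')$ and stepsize $\eta$ replaces $W$ by the projection onto $S_B$ of
$$W-\eta\big(f_W(x)-f_{\theta_k}(x)-\gamma V_{f_W}(s')\big)\nabla f_W(x).$$
At iteration $k=0,\dots,K-1$, the *single-loop* method (Algorithm 3 of Zhang et al.) takes one such step, sampling from the stationary law of $\pi_k$. The *nested* method (their Algorithm 2) takes $k+2$ steps from $W_0$, sampling from the stationary law of an exploration policy.

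Let $\bar W_k$ be the resulting running average of the TD iterates. Both methods then set
$$\pi_{k+1}=\pi[f_{\bar W_k}],\qquad \theta_{k+1}=\theta_k+\alpha g_k,\qquad g_k=h(\theta_k;\tau_k^E)-h(\theta_k;\tau_k^A).\tag{4}$$
Here $h(\theta;\tau):=\sum_{t\ge0}\gamma^t\nabla f_\theta(x_t)$. The trajectory $\tau_k^E$ is drawn from $\mathcal D$, and $\tau_k^A$ is generated by $\pi_{k+1}$ from $\mu_0$.

Since $S_B$ is convex, $\bar W_k\in S_B$. This is the only property of the TD steps that we use.

## 5 Theoretical Analysis

### 5.1 Definitions

**The gradient.** Zhang et al. take $\nabla\widehat{\mathcal L}(\theta)$ to be
$$\mathbb E_{\tau\sim\mathcal D}\,h(\theta;\tau)-\mathbb E_{\tau\sim\pi_\theta}\,h(\theta;\tau).\tag{5}$$
With finite data and random transitions, this need not be the derivative of (2). We cover both meanings. Thus $\nabla\widehat{\mathcal L}(\theta)$ may denote either (5) or any Clarke generalized gradient of (2), including the ordinary gradient where it exists.

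**The target policy.** The printed theorem compares $\pi_{k+1}$ with the *exact target* $\pi_{\theta_k}$. Its proof (their Supplementary A and D) works instead with the linearization of (3),
$$\widehat Q_0(x;W):=f_{W_0}(x)+\langle\nabla f_{W_0}(x),W-W_0\rangle .$$
It replaces the soft-optimal Q-function by $\widehat Q_0(\cdot\,;W_k^*)$, where $W_k^*\in S_B$ solves the projected Bellman equation for the reward $f_{\theta_k}$. We call $\pi_k^{\rm proj}:=\pi[\widehat Q_0(\cdot\,;W_k^*)]$ the *projected target*. Our result for it holds for any choice of $W_k^*\in S_B$.

### 5.2 Assumptions

Zhang et al. impose three conditions, in which $\mu$ is the stationary law that supplies the TD samples. We need them only to check that our counterexample is admissible.

**Assumption 1.** Under every policy the state chain is irreducible and aperiodic. It converges in total variation at a geometric rate, uniformly in the starting state.

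**Assumption 2.** For some $\nu'>0$ and all $W_1,W_2\in S_B$, the functions $Q_i=\widehat Q_0(\cdot\,;W_i)$ satisfy
$$\mathbb E_\mu(V_{Q_1}-V_{Q_2})^2\le(\gamma+\nu')^{-2}\,\mathbb E_\mu(Q_1-Q_2)^2 .$$

**Assumption 3.** For some $c_1>0$, all unit vectors $y$ and all $\zeta\ge0$,
$$\mathbb P_{s\sim\mu}\big(\max_a|\langle y,\psi(s,a)\rangle|\le\zeta\big)\le c_1\zeta .$$

They also treat the rewards as bounded by a constant. Since $f_\theta$ is positively homogeneous in $\theta$, we read this as a condition on the iterates.

### 5.3 Theorems

Fix $B,\alpha_0>0$ and $\sigma\in(0,1)$. Let $\alpha=\alpha_0K^{-\sigma}$ and $\varepsilon_m:=B^{3/2}m^{-1/2}+B^{5/4}m^{-1/4}$. The bounds stated by Zhang et al. are
$$\mathcal E:=\frac1K\sum_{k=0}^{K-1}\mathbb E\,\Delta(\pi_{k+1},\pi_{\theta_k})=\mathcal O(K^{-q}+\varepsilon_m),\tag{P}$$
$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla\widehat{\mathcal L}(\theta_k)\|^2=\mathcal O\big(K^{-\sigma}+K^{-1+\sigma}+K^{-q}+m^{-1/2}+\varepsilon_m\big).\tag{G}$$
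Their Theorem 2 is the single-loop case, with $q=1/8$ and $\eta=\min\{K^{-3/4},(1-\gamma)/8\}$. Their Theorem 1 is the nested case, with $q=1/4$ and $\eta=\min\{K^{-1/2},(1-\gamma)/8\}$. Hidden constants do not depend on $K$ or $m$.

**Theorem 1.** *Run either method on any MDP, with any $K,m\ge1$ and any stepsizes $\alpha,\eta\ge0$. Then, for every $k<K$ and on every run,*
$$\|\nabla\widehat{\mathcal L}(\theta_k)\|^2\le\frac{4}{(1-\gamma)^4\,m},\tag{6a}$$
$$\Delta(\pi_{k+1},\pi_k^{\rm proj})\le\frac{4B}{\sqrt m}.\tag{6b}$$
*Moreover,*
$$\mathcal E\le\Big(2B+\frac8{1-\gamma}\Big)\frac1{\sqrt m}+\frac{2\alpha(K-1)}{(1-\gamma)^2\,m}.\tag{6c}$$

**Corollary 1.** *Let $\alpha=\alpha_0K^{-\sigma}$. Then (G) holds for all $K$ and $m$, and so does (P) with the projected target. With the exact target, (P) holds whenever*
$$m\ge cK^{p},\qquad p:=\min\Big\{1-\sigma+q,\ \tfrac43(1-\sigma)\Big\},\tag{7}$$
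*where $c>0$ is any fixed constant.*

For example, when $\sigma=q=1/8$, condition (7) reads $m\ge cK$. The corollary therefore covers the sufficiently wide networks for which Zhang et al. announce the rate $K^{-1/8}$. The complete proof is in Supplementary A–D.

Next we show that (7) is necessary.

**Theorem 2.** *There is an instance with a continuous state space, two actions, $d=3$ and $\gamma=1/17$ with the following property. Run either method with a uniform initial or exploration policy, any $\alpha>0$ and $\eta\ge0$, and $m\ge m_0:=\max\{1024,16B^2\}$. Then there is an event $\Omega$, determined by the initialization and of probability at least $1-16/\sqrt m\ge1/2$, such that:*

*(a) Assumptions 1 and 3 hold for every policy. Assumption 2 holds for the uniform policy and, on $\Omega$, for every $\pi_k$. All their constants are absolute.*

*(b) For every $K\ge1$,*
$$2\mathcal E\ \ge\ \frac1K\sum_{k=0}^{K-1}\mathbb E\big[\Delta(\pi_{k+1},\pi_{\theta_k})\,\big|\,\Omega\big]\ \ge\ \frac{\alpha(K-1)}{32\,m}-\frac{B}{2\sqrt m}.\tag{8}$$

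*(c) Let $\alpha=\alpha_0K^{-\sigma}$. If (P) holds along a family of pairs $(K,m)$ with $K\ge2$ and $m\ge m_0$, then that family satisfies (7) for some $c>0$.*

The proof is in Supplementary E. For a concrete failure, take $m=\lceil\alpha_0K^{1-\sigma}\rceil$ and let $K\to\infty$. The right side of (P) tends to zero, while $\liminf\mathcal E\ge1/64$. The failure occurs on $\Omega$, where all three assumptions hold and, for this choice of $m$, every reward iterate is bounded by $3$.

**Remark.** The original proof identifies the two targets on the ground that the linearized class becomes rich as $m\to\infty$. With the factor $1/m$, however, that class has diameter at most $2B/\sqrt m$ in the supremum norm. The reward parameter is not projected, so the exact target eventually moves out of reach.

Finally, we turn to optimality. Zhang et al. use the saddle function
$$\widehat L(\theta,\pi):=\mathbb E_{\tau\sim\mathcal D}\sum_{t\ge0}\gamma^tf_\theta(x_t)-\mathbb E_{\tau\sim\pi}\sum_{t\ge0}\gamma^t\big(f_\theta(x_t)+\mathcal H(\pi(\cdot\mid s_t))\big),$$
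where $\mathcal H$ is the entropy. Its gradient $\nabla_\theta\widehat L$ is (5) with $\pi$ in place of $\pi_\theta$.

**Theorem 3.** *(a) For all $\theta,\theta'$ and $\pi$,*
$$\big|\widehat L(\theta',\pi)-\widehat L(\theta,\pi)-\langle\nabla_\theta\widehat L(\theta,\pi),\theta'-\theta\rangle\big|\le\frac{4\|\theta'-\theta\|}{(1-\gamma)\sqrt m}.$$

*(b) For all $R>0$ and $k\le K$,*
$$\sup_{\|\theta-\theta_0\|\le R}\widehat{\mathcal L}(\theta)-\widehat{\mathcal L}(\theta_k)\le\frac{2R}{(1-\gamma)^2\sqrt m}+\frac{4\alpha k}{(1-\gamma)^3\,m}.$$

*(c) On the instance of Theorem 2, if $m\to\infty$ and $\alpha K/m\to0$, then*
$$\mathbb E\Big[\sup_{\theta\in\mathbb R^{md}}\widehat{\mathcal L}(\theta)-\widehat{\mathcal L}(\theta_K)\Big]\to\frac{\log2}{1-\gamma}.$$

Part (a) gives the approximate concavity in Theorem 3 of Zhang et al. whenever $\|\theta'-\theta\|$ is bounded. Part (c) shows that optimality over all parameters does not follow from it. The proof is in Supplementary F.

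## 6 Conclusions

The bounds of Zhang et al. follow from three elementary estimates, except for the exact-target policy bound below the width threshold (7), which is false. The proof also shows that these bounds do not certify learning, since Theorem 1 remains true when the TD updates are switched off. Our results concern the parameterization (3) and the updates (4). They say nothing about the experiments of Zhang et al., which use other networks and optimizers, or about the scale $m^{-1/2}$, which needs a separate analysis.

## References

- Q. Cai, Z. Yang, J. D. Lee and Z. Wang (2023). Neural temporal-difference and Q-learning provably converge to global optima. arXiv:1905.10027.
- L. Chizat, E. Oyallon and F. Bach (2019). On lazy training in differentiable programming. *NeurIPS*. arXiv:1812.07956.
- E. A. Golikov (2020). Towards a general theory of infinite-width limits of neural classifiers. arXiv:2003.05884.
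- T. Haarnoja, H. Tang, P. Abbeel and S. Levine (2017). Reinforcement learning with deep energy-based policies. *ICML*.
- M. Ledoux and M. Talagrand (1991). *Probability in Banach Spaces*. Springer.
- T. Renard, A. Schlaginhaufen, T. Ni and M. Kamgarpour (2024). Convergence of a model-free entropy-regularized inverse reinforcement learning algorithm. arXiv:2403.16829.
- S. Shalev-Shwartz and S. Ben-David (2014). *Understanding Machine Learning*. Cambridge University Press.
- G. Yang and E. J. Hu (2021). Feature learning in infinite-width neural networks. arXiv:2011.14522.
- S. Zeng, C. Li, A. Garcia and M. Hong (2022). Maximum-likelihood inverse reinforcement learning with finite-time guarantees. *NeurIPS*. arXiv:2210.01808.
- R. Zhang, S. Zeng, C. Li, A. Garcia and M. Hong (2025). Understanding inverse reinforcement learning under overparameterization: non-asymptotic analysis and global optimality. *AISTATS*, PMLR 258:2944–2952. Our numbering refers to arXiv:2503.17865.

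# Supplementary Material

## A Auxiliary Lemmas

**Lemma 1 (The networks move slowly).** *For all $w,w'$ and $x$,*
$$\|\nabla f_w(x)\|\le\frac1{\sqrt m},\qquad \|f_w-f_{w'}\|_\infty\le\frac{\|w-w'\|}{\sqrt m}.$$
*Consequently,*
$$\|h(\theta;\tau)\|\le\frac1{(1-\gamma)\sqrt m},\qquad\|\theta_k-\theta_0\|\le\frac{2\alpha k}{(1-\gamma)\sqrt m}.$$

**Lemma 2 (Policies are Lipschitz).** *For bounded $Q,Q',r,r'$,*
$$\Delta(\pi[Q],\pi[Q'])\le2\|Q-Q'\|_\infty,\qquad \Delta(\pi[Q^r],\pi[Q^{r'}])\le\frac{2\|r-r'\|_\infty}{1-\gamma}.$$
*Both the zero Q-function and the zero reward induce the uniform policy $u$.*

**Lemma 3 (The networks start small).** *For $w=W_0$ and for $w=\theta_0$, we have $\mathbb E\|f_w\|_\infty\le2/\sqrt m$.*

## B Proof of Auxiliary Lemmas

### B.1 Proof of Lemma 1

Each of the $m$ blocks of $\nabla f_w(x)$ has norm at most $1/m$. Since $[\cdot]_+$ is 1-Lipschitz, the Cauchy–Schwarz inequality gives
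$$|f_w(x)-f_{w'}(x)|\le\frac1m\sum_j\|w^j-w'^j\|\le\frac{\|w-w'\|}{\sqrt m}.$$
Summing a geometric series bounds $h$, and summing the updates (4) bounds $\theta_k-\theta_0$. ∎

### B.2 Proof of Lemma 2

The map $Q\mapsto V_Q(s)$ is monotone and commutes with adding a constant. Hence
$$|V_Q(s)-V_{Q'}(s)|\le\max_a|Q(s,a)-Q'(s,a)|.\tag{9}$$
Since $\log\pi[Q]=Q-V_Q$, the first inequality follows. By (1) and (9),
$$\|Q^r-Q^{r'}\|_\infty\le\|r-r'\|_\infty+\gamma\|Q^r-Q^{r'}\|_\infty,$$
which gives the second. For $r=0$, equation (1) is solved by the constant $\gamma\log|\mathcal A|/(1-\gamma)$, and every constant Q-function induces $u$. ∎

### B.3 Proof of Lemma 3

Condition on $w$, and let $x,y$ range over the unit ball of $\mathbb R^d$. Since $f_w(0)=0$, we have $\|f_w\|_\infty\le\sup f_w+\sup(-f_w)$. The two suprema have the same law, by the symmetry $b\mapsto-b$.

For bounded functions $F,\ell$ and a uniform sign $\xi$,
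$$\begin{aligned}2\,\mathbb E\sup\big(F+\xi[\ell]_+\big)&=\sup_{x,y}\big(F(x)+F(y)+[\ell(x)]_+-[\ell(y)]_+\big)\\&\le\sup_{x,y}\big(F(x)+F(y)+|\ell(x)-\ell(y)|\big)=2\,\mathbb E\sup(F+\xi\ell),\end{aligned}$$
where the last step uses the symmetry between $x$ and $y$. Apply this to $b^1,\dots,b^m$ in turn, each time conditioning on the other signs. This removes every ReLU. Averaging over $w$ then gives
$$\mathbb E\|f_w\|_\infty\le\frac2m\,\mathbb E\Big\|\sum_jb^jw^j\Big\|\le\frac2m\Big(\sum_j\mathbb E\|w^j\|^2\Big)^{1/2}=\frac2{\sqrt m}.\qquad∎$$

## C Lower-level Analysis

### C.1 The projected target

Both $\bar W_k$ and $W_k^*$ lie in $S_B$. By Lemma 1, both $f_{\bar W_k}$ and $\widehat Q_0(\cdot\,;W_k^*)$ are uniformly within $B/\sqrt m$ of $f_{W_0}$. Lemma 2 now gives (6b). ∎

### C.2 The exact target

By Lemmas 2 and 1,
$$\Delta(\pi_{k+1},u)\le2\|f_{\bar W_k}\|_\infty\le2\Big(\|f_{W_0}\|_\infty+\frac B{\sqrt m}\Big),\tag{10}$$
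$$\Delta(u,\pi_{\theta_k})\le\frac{2\|f_{\theta_k}\|_\infty}{1-\gamma}\le\frac2{1-\gamma}\Big(\|f_{\theta_0}\|_\infty+\frac{2\alpha k}{(1-\gamma)m}\Big).\tag{11}$$
Add these inequalities, take expectations using Lemma 3, and average over $k=0,\dots,K-1$. This gives (6c). ∎

## D Convergence of Reward Parameters

### D.1 The gradient bound

By Lemma 1, the vector (5) has norm at most $2/((1-\gamma)\sqrt m)$. By (2) and Lemmas 2 and 1,
$$|\widehat{\mathcal L}(\theta)-\widehat{\mathcal L}(\theta')|\le\frac{\Delta(\pi_\theta,\pi_{\theta'})}{1-\gamma}\le\frac{2\|\theta-\theta'\|}{(1-\gamma)^2\sqrt m}.\tag{12}$$
So every generalized gradient of (2) has norm at most $2/((1-\gamma)^2\sqrt m)$. Squaring gives (6a) under either meaning of the gradient. This completes the proof of Theorem 1. ∎

### D.2 Proof of Corollary 1

The right side of (6a) is $\mathcal O(m^{-1/2})$, which proves (G). Next,
$$\max\{1,B\}\,m^{-1/4}\le\max\{1,B^{-5/4}\}\,\varepsilon_m .$$
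Hence the right side of (6b) and the first term of (6c) are $\mathcal O(\varepsilon_m)$ for each fixed $B$, and uniformly over $B\ge1$.

The second term of (6c) is $\mathcal O(K^{1-\sigma}/m)$. This is $\mathcal O(K^{-q})$ if $m\ge cK^{1-\sigma+q}$, and it is $\mathcal O(m^{-1/4})$ if $m\ge cK^{4(1-\sigma)/3}$. ∎

## E Necessity of the Width Condition

We now prove Theorem 2.

### E.1 The instance

Let $v=(0,0,1)$ and $\gamma=1/17$, and set
$$\mathcal S=\{s\in\mathbb R^3:\|s\|=1,\ \langle s,v\rangle>0\},\qquad\mathcal A=\{+1,-1\},\qquad\psi(s,a)=as .$$
The map $\psi$ is injective. Every trajectory starts at $v$. Each later state is uniform on $\mathcal S$, independently of the past. The set $\mathcal D$ consists of one trajectory in which every action is $+1$. In this section only its first action matters.

The transitions do not depend on $(s,a)$, so $Q^r-r$ is constant by (1). Therefore $\pi_\theta=\pi[f_\theta]$.

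Define
$$\Omega:=\{\|f_{W_0}\|_\infty\le1/4,\ \|f_{\theta_0}\|_\infty\le1/4\}.$$
Lemma 3 and Markov's inequality give $\mathbb P(\Omega)\ge1-16/\sqrt m\ge1/2$. On $\Omega$, Lemma 1 and $m\ge16B^2$ give $\|f_{\bar W_k}\|_\infty\le1/2$. Hence
$$\pi_{k+1}(a\mid s)\ge\frac1{1+e}>\frac14\qquad\text{for all }k,s,a.\tag{13}$$
If also $m\ge\alpha K$, then on $\Omega$ Lemma 1 gives $\|f_{\theta_k}\|_\infty\le1/4+17/8<3$ for all $k\le K$.

### E.2 Proof of part (a)

Assumption 1 holds because the states are independent and uniform from time $1$ on.

Assumption 3 holds with $c_1=1$. Indeed, for a unit vector $y$, the variable $|\langle y,s\rangle|$ has the same law on the hemisphere as on the whole sphere of $\mathbb R^3$, namely the uniform law on $[0,1]$.

Finally, let $\mu$ be the stationary law of a policy whose action probabilities are all at least $1/4$. By (9),
$$\mathbb E_\mu(V_{Q_1}-V_{Q_2})^2\le\mathbb E_{s\sim\mu}\max_a(Q_1-Q_2)^2(s,a)\le4\,\mathbb E_\mu(Q_1-Q_2)^2 .$$
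This is Assumption 2 with $\nu'=1/2-\gamma$. It applies to $u$ and, by (13), to every $\pi_k$ on $\Omega$. ∎

### E.3 Proof of part (b)

We follow a single scalar, the log-odds of the two actions at $v$. Since $[y]_+-[-y]_+=y$, the log-odds of $\pi[f_w]$ at $v$ equal
$$z(w):=f_w(v)-f_w(-v)=\frac1m\sum_jb^j\langle w^j,v\rangle .$$
The function $z$ is linear, and $|z(w)|\le\|w\|/\sqrt m$. Therefore
$$2\Delta(\pi_{k+1},\pi_{\theta_k})\ge z(\theta_k)-z(\bar W_k)\ge z(\theta_0)-z(W_0)-\frac B{\sqrt m}+\alpha\sum_{i<k}z(g_i).\tag{14}$$

*Step 1: almost surely, $\langle\theta_k^j,v\rangle\ne0$ for all $j$ and $k$.* This holds for $k=0$ because the initial weights are Gaussian. Suppose it holds for $k$. Condition on everything drawn before $\tau_k^A$ and on the first action of $\tau_k^A$. The later features $x_1,x_2,\dots$ of $\tau_k^A$ are then i.i.d., with an almost everywhere positive density on the sphere. By (4),
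$$\langle\theta_{k+1}^j,v\rangle=\text{const}-\frac{\alpha b^j}m\sum_{t\ge1}\gamma^t\,\mathbf 1_{A_t}\langle x_t,v\rangle,\qquad A_t:=\{\langle\theta_k^j,x_t\rangle>0\}.$$
Given all features other than $x_t$, the event $A_t\cap\{\langle\theta_{k+1}^j,v\rangle=0\}$ forces $\langle x_t,v\rangle$ to take one particular value. It therefore has probability zero. Since $\theta_k^j\ne0$, some $A_t$ occurs almost surely. This completes the induction.

*Step 2: the log-odds drift upward.* Let $\lambda_k(x)\in[0,1]$ be the fraction of indices $j$ with $\langle\theta_k^j,x\rangle>0$. From (3),
$$z\big(\nabla f_{\theta_k}(x)\big)=\frac{\lambda_k(x)\langle x,v\rangle}{m}.$$
Consider the two terms with $t=0$ in $z(g_k)$. They cancel if the agent's first action is $+1$. If that action is $-1$, they contribute $(\lambda_k(v)+\lambda_k(-v))/m$, which equals $1/m$ by Step 1. The terms with $t\ge1$ have total absolute value at most $2\gamma/((1-\gamma)m)=1/(8m)$. By (13),
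$$\mathbb E[z(g_k)\mid\Omega]\ge\frac1{4m}-\frac1{8m}=\frac1{8m}.$$

*Step 3: conclusion.* Exchanging $\theta_0$ and $W_0$ preserves both the law of the initialization and $\Omega$. Hence $\mathbb E[z(\theta_0)-z(W_0)\mid\Omega]=0$. Now (14) gives
$$\mathbb E[\Delta(\pi_{k+1},\pi_{\theta_k})\mid\Omega]\ge\frac{\alpha k}{16m}-\frac B{2\sqrt m}.$$
Averaging over $k$ proves the second inequality in (8). The first follows from $\Delta\ge0$ and $\mathbb P(\Omega)\ge1/2$. ∎

### E.4 Proof of part (c)

For $K\ge2$ we have $\alpha(K-1)\ge\alpha_0K^{1-\sigma}/2$. Since $B$ is fixed, (8) and (P) imply
$$\frac{K^{1-\sigma}}m\le C\max\{K^{-q},m^{-1/4}\}$$
for a constant $C$. Thus each pair satisfies $m\ge C^{-1}K^{1-\sigma+q}$ or $m\ge C^{-4/3}K^{4(1-\sigma)/3}$. In both cases (7) holds with $c=\min\{C^{-1},C^{-4/3}\}$. ∎

## F Optimality of the Reward Parameter

We prove Theorem 3.

(a) The entropy terms cancel in $\widehat L(\theta',\pi)-\widehat L(\theta,\pi)$. By Lemma 1, this difference and the inner product each have absolute value at most $2\|\theta'-\theta\|/((1-\gamma)\sqrt m)$.

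(b) Apply (12) with $\|\theta-\theta_k\|\le R+\|\theta_k-\theta_0\|$, and use Lemma 1.

(c) Take $\theta^j=\beta b^jv$ with $\beta>0$. The log-odds of $\pi_\theta$ at a state $s$ are $\beta\langle v,s\rangle>0$. So $\log\pi_\theta(+1\mid s)$ lies in $[-\log2,0]$ and tends to $0$ as $\beta\to\infty$. Since $\widehat{\mathcal L}\le0$, dominated convergence gives $\sup_\theta\widehat{\mathcal L}(\theta)=0$.

On the other hand, (2) gives
$$\Big|\widehat{\mathcal L}(\theta_K)+\frac{\log2}{1-\gamma}\Big|\le\frac{\Delta(u,\pi_{\theta_K})}{1-\gamma}.$$
By (11), which also holds for $k=K$, and Lemma 3, the expectation of the right side tends to zero. ∎
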